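\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{LATENT CODE INFERENCE FROM GAUSSIAN MEASUREMENTS WITH UNKNOWN NOISE LEVEL: EXACT ASYMPTOTICS FOR EVERY BOUNDED GENERATIVE MODEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models with structured latent variables describe a signal by a short codeword and a nuisance variable. The known recovery guarantee for them requires the nuisance to have a small effect or a small dimension. We determine how well the codeword can be inferred from $M$ compressed measurements without either requirement. We assume that the signal lies in the unit ball, that the matrix is i.i.d.\ Gaussian, and that the noise is white Gaussian with an unknown level drawn from a fixed density. As $M\to\infty$, the best classification accuracy and the minimum mean squared error of every bounded feature match those of a problem without compression. In that problem one observes the signal in white noise, the finely rounded level of that noise, and the total measurement energy. The noise level solves a scalar minimization built from the error of the optimal denoiser. The convergence is uniform over the generative model, the signal dimension and the number of classes. The result is information-theoretic and has no explicit rate.
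\end{abstract}

\section{INTRODUCTION}
A compressive sensing (CS) system records a signal $x\in\R^N$ through $M$ linear measurements $y=\Phi x+w$, usually with $M\ll N$. What can be learned from $y$ depends on prior knowledge about $x$. Classical results assume sparsity, and more recent ones assume that $x$ is produced by a generative model \cite{bora}. In both cases success is measured by the Euclidean error of the reconstruction.

Often the meaning of a signal matters more than its pixels. A model such as InfoGAN \cite{infogan} writes $x=G(c,v)$, where the codeword $c$ holds semantic attributes and $v$ is a nuisance variable. Xu, Zeng and Romberg \cite{xzr} used such a model for CS. At their highest compression ratios, the recovered digits were classified more accurately than those of a denoising autoencoder, although their Euclidean error was larger. They argued that the codeword can be inferred from fewer measurements than the whole signal.

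Their theorem supports this when $v$ moves the signal by at most $\beta$. A number of measurements governed by the dimension of $c$ then gives an error of order $\beta\sqrt{N/M}$. The bound is uninformative if the nuisance carries a sizeable part of the energy, as texture and background do. This leaves the basic question open: \emph{for a given generative model, how well can the codeword be inferred from $M$ measurements?}

In this paper, we answer the question asymptotically for every model with $\|x\|\le1$. We assume that $\Phi$ is Gaussian and that $w$ is white Gaussian noise whose energy $\theta$ is unknown and has a fixed density. Let $d_x(s)$ be the error made on the signal $x$ by the optimal denoiser for white noise of variance $1/(Ms)$ per coordinate, and let $S$ minimize
\[
\theta s+\int_0^s d_x(r)\,dr-\log s .
\]
We prove that, for large $M$, the measurements are exactly as useful as one copy of $x$ in white noise of variance $1/(MS)$, with $S$ finely rounded and revealed together with $\theta+\|x\|^2$. This holds for every label and every bounded feature. The generator needs no smoothness, independence or low dimension, and $N$ may be arbitrarily large compared with $M$.

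To our knowledge, this is the first asymptotically exact description of compressive classification for general signal distributions. Earlier exact formulas for random linear estimation concern special priors and quantities averaged over coordinates. They determine mutual information up to an error $o(M)$, which cannot resolve a one-bit label. Our main step is a conservation law whose error is $o(1)$.

\section{Related Work}
Bora et al.\ \cite{bora} proved recovery guarantees for Lipschitz generators, and \cite{xzr} adapted them to structured latent variables. Jalal et al.\ \cite{jalal} showed that posterior sampling nearly attains the optimal number of measurements for Euclidean recovery under an arbitrary prior. Priors of tunable complexity were studied in \cite{gunn,lihand}. These works concern reconstruction of the signal.

Compressive classification has been analyzed for finitely many known signals \cite{davenport}, for disjoint convex classes \cite{eclipse}, and for Gaussian mixtures at low noise \cite{reboredo}. Each analysis uses the particular geometry of the classes.

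The idea that a random linear system acts like a white noise channel is the decoupling principle of Guo and Verd\'u \cite{guoverdu}. They derived it by the replica method for single coordinates of an i.i.d.\ signal. The corresponding formulas for mutual information and mean squared error were proved for product priors in \cite{reevespfister,bmdk,glm}, and a two-layer random model was treated in \cite{gabrie}. State evolution gives a white noise description of the iterates of message passing with non-separable denoisers \cite{damp,bmn,reeves}. It describes those algorithms and does not bound what other methods can infer.

We borrow several tools. The intermediate observations below and the proof of Lemma~\ref{lm:free} follow the adaptive interpolation method \cite{adaptive,glm}, applied after splitting the prior into homogeneous parts. Our straight paths are the characteristics of a Hamilton--Jacobi equation, a view of inference problems developed by Mourrat \cite{mourrat}. The covariance bounds are those of stochastic localization \cite{eldan}. The new part is the proof that the value of an arbitrary feature is conserved along these paths.

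\section{OBSERVATION MODELS}\label{sec:models}
Let $(x,\phi)\in\R^N\times\R^K$ have any joint law with $\|x\|\le1$ and $\|\phi\|\le1$, and let $\mu$ be the law of $x$. The \emph{feature} $\phi$ is the quantity to be inferred. Given a convex 1-Lipschitz function $J:\R^K\to\R$, the \emph{value} of an observation $O$ is
\[
V(O)=\E\,J\big(\E[\phi\mid O]\big).
\]
If $\phi$ is the one-hot encoding of a categorical codeword and $J$ is the largest coordinate, then $V$ is the best classification accuracy. If $J=\frac12\|\cdot\|^2$ on the unit ball, then $\E\|\phi\|^2-2V$ is the minimum mean squared error. The second choice covers continuous codewords, and also $\phi=x$.

The compressed observation is $(\Phi,y)$, where
\begin{equation}\label{eq:cs}
y=\Phi x+w,\qquad \Phi_{ij}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1/M),\qquad w\mid\theta\sim\mathcal N(0,\tfrac{\theta}{M}I_M).
\end{equation}
Here $(x,\phi)$, $\Phi$ and $(\theta,w)$ are independent. The noise energy $\theta$ has a density $p_\theta$ on $(0,\infty)$ and is not observed. We write $\eta=\theta+\|x\|^2$ for the total energy.

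The white noise observation of precision $s$ is $Y_s=Ms\,x+B_{Ms}$, where $B$ is an independent standard Brownian motion in $\R^N$. Thus $Y_s/(Ms)$ is $x$ plus noise of variance $1/(Ms)$ per coordinate. The \emph{denoising curve} of $x$ is
\[
d_x(s)=\E\big[\,\|x-\E[x\mid Y_s]\|^2\ \big|\ x\,\big]\in[0,4].
\]
It is the loss of an ideal version of the denoising network trained in \cite{xzr}. It\^o's formula gives a second way to compute it:
\begin{equation}\label{eq:f}
f_x(s):=\frac1M\,\E\Big[\log\int\exp\big(Y_s\cdot x'-\tfrac{Ms}2\|x'\|^2\big)\,d\mu(x')\ \Big|\ x\Big]=\frac12\int_0^s\big(\|x\|^2-d_x(r)\big)\,dr .
\end{equation}
Algorithm~\ref{alg} defines the observation that we compare with \eqref{eq:cs}. It involves no matrix. The minimizer in its first step satisfies $1/S=\theta+d_x(S)$, so the part of the signal that cannot be denoised acts as additional noise.

\begin{algorithm}[htb]
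\caption{The equivalent white noise observation $O_\delta$}\label{alg}
\begin{algorithmic}
\STATE Given $x$ and $\theta$, let $S$ be the smallest minimizer of $\theta s+\int_0^sd_x(r)\,dr-\log s$ over $s>0$.
\STATE Round it up to $S_\delta=\delta\lceil S/\delta\rceil$.
\STATE Output $O_\delta=(\eta,\ S_\delta,\ Y_{S_\delta})$.
\end{algorithmic}
\end{algorithm}

\section{Examples and results}\label{sec:examples}
The following examples illustrate Theorem~\ref{thm} and Corollary~\ref{cor}, which are stated in the next section. They are not used in the proofs.

\subsection{A codeword under a large nuisance}
Let $c$ be uniform on $\{1,2\}$, and let $x$ be a uniform unit vector supported on the $c$-th half of the coordinates. Suppose $M/\sqrt N\to\lambda\in(0,\infty)$. By symmetry all signals have the same denoising curve. Even given $c$, the posterior mean of $x$ has norm at most $2\|Y_s\|/N$, so $d_x(s)\to1$ and $S\to1/(1+\theta)$.

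The best classifier based on $Y_s$ compares the squared norms of the two halves of $Y_s/\sqrt{Ms}$. Their difference is asymptotically normal with mean $\pm Ms$ and variance $2N$. By Corollary~\ref{cor}(b), the best accuracy from $(\Phi,y)$ converges to
\[
\Pr\Big\{\mathcal N(0,1)\le\frac{\lambda}{\sqrt2\,(1+\theta)}\Big\}.
\]
This one-bit codeword is a function of $x$, as the InfoGAN objective asks, yet it needs on the order of $\sqrt N$ measurements. That order also suffices, although the choice $\phi=x$ shows that no estimate of the signal is then asymptotically better than zero.

\subsection{Classes of different complexity}
Let two equally likely classes be uniform on disjoint sets of standard basis vectors, of sizes $\lceil\exp(RM)\rceil$ and $\lceil\exp(M^2)\rceil$. In the integral in \eqref{eq:f}, the true signal contributes its prior probability times $\exp(Ms/2+O_P(\sqrt M))$. The other terms have total mean at most one, and those of the second class sum to $1/2+o_P(1)$. Hence $f_x(s)\to(s/2-R)_+$ in the first class and $f_x(s)\to0$ in the second.

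Suppose $p_\theta$ is supported on a compact interval where $R<\frac12\log(1+1/\theta)$. Then $S\to1/\theta$ in the first class and $S\to1/(1+\theta)$ in the second. So $(\eta,S_\delta)$ alone reveals the class, and the accuracy tends to one. The equivalent noise level can depend on the signal and can itself be informative.

\subsection{A known noise level}
Let $N\ge M^3$, and let $x$ be uniform on a sphere of squared radius $1$ or $1-M^{-1/4}$, according to a fair bit. If $\theta$ is a known constant, then $\|y\|^2$ reveals the bit with probability tending to one. In both classes, however, the $\chi^2$ divergence of $Y_s$ from pure noise is at most $\exp(M^2s^2/(2N))-1\to0$. Corollary~\ref{cor}(b) is therefore false if the assumption that $\theta$ has a density is dropped.

\section{Theoretical inference guarantee}
Our main result compares the two observations of Section~\ref{sec:models}.

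\begin{theorem}\label{thm}
Fix a density $p_\theta$ on $(0,\infty)$ and $\epsilon>0$. There is $\delta_0>0$, and for each $\delta\in(0,\delta_0]$ there is $M_0=M_0(p_\theta,\epsilon,\delta)$, such that the following holds in the model \eqref{eq:cs}. For all $M\ge M_0$, all $N$ and $K$, every law of $(x,\phi)$ with $\|x\|\le1$ and $\|\phi\|\le1$, and every convex 1-Lipschitz $J$,
\[
\big|V(\Phi,y)-V(O_\delta)\big|\le\epsilon .
\]
\end{theorem}

\begin{corollary}\label{cor}
Fix $p_\theta$, consider any sequence of such models with $M\to\infty$, and put $V_0(s)=V(Y_s)$.
\begin{enumerate}
\item[(a)] If $\|x\|=1$ almost surely, then
\[
\E\,V_0\Big(\frac1{1+\theta}\Big)-o(1)\ \le\ V(\Phi,y)\ \le\ \E\,V_0\Big(\frac1\theta\Big)+o(1).
\]
\item[(b)] Suppose the variances of $\|x\|^2$ and of $f_x(s)$ tend to zero for each $s$. Let $S(\theta)$ minimize $\theta s+\int_0^s\E\,d_x(r)\,dr-\log s$. Then $V(\Phi,y)=\E\,V_0(S(\theta))+o(1)$.
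\end{enumerate}
\end{corollary}

The only requirement on the generator is a bounded output. The density $p_\theta$ may be concentrated on any short fixed interval. Its role is to hide small differences in energy between classes, such as the one in the last example. The rounding prevents the digits of the real number $S$ from encoding $x$.

Part (a) says that, at a fixed signal-to-noise ratio, the number of measurements needed for a codeword is determined up to a constant factor by how much white noise the codeword tolerates. The upper bound does not follow by applying $\Phi$ to a noisy signal, which would need precision larger by a factor of order $N/M$.

The condition in part (b) holds, for instance, if $v$ is standard Gaussian, $G(c,\cdot)$ is $o(1)$-Lipschitz, and the classes are mapped to each other by orthogonal symmetries of $\mu$. This follows from the Gaussian Poincar\'e inequality, since $f_x(s)$ is $s$-Lipschitz in $x$.

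\subsection{Proof of the main theorem}
We connect the two observations by a three-parameter family and find paths in it along which $V$ is almost constant. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\op}$ is the operator norm. Constants $C$ do not depend on $M,N,K$ or the law of $(x,\phi)$. We use three facts.
\begin{itemize}
\item[(V1)] Randomized processing of an observation cannot increase $V$, by Jensen's inequality.
\item[(V2)] Changing the law of $(\phi,O)$ by $\tau$ in total variation changes $V$ by at most $4\tau$. Indeed, $V$ is the best expected payoff from using $O$ to choose an affine function supporting $J$ at a point of the unit ball, and these payoffs lie in $[J(0)-3,J(0)+1]$.
\item[(V3)] Shifting $\theta$ by $O(\kappa)$, by an amount that depends on $(x,\phi)$ and independent randomness, changes the law of $(x,\phi,\theta)$ by $o_\kappa(1)$ in total variation as $\kappa\to0$. This is the continuity of translation in $L^1$.
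\end{itemize}
By (V2) we may assume $0<\theta_0\le\theta\le\theta_1$. Replacing $J$ by a mollified Moreau envelope changes it by at most $1/\Lambda$, so we may also assume that $J$ is smooth and $0\preceq\nabla^2J\preceq\Lambda I$. Constants may depend on $\theta_0,\theta_1,\Lambda$.

For $e>\|x\|^2$ define
\begin{equation}\label{eq:g}
g_x(e)=\max_{s>0}\big\{f_x(s)-\tfrac12es+\tfrac12\log s\big\},
\end{equation}
and let $S_x(e)$ be the smallest maximizer. The function $g_x$ is convex, $S_x$ is nonincreasing, $S_x(e)\le1/(e-\|x\|^2)$, and $S=S_x(\eta)$.

\medskip
\textbf{\textit{Intermediate observations:}}
A \emph{population} is a law of $\omega=(x,\phi,\eta)$ with $\|\phi\|\le1$ and $\eta\le C$, whose $x$-marginal is at most $M\mu$. Statements about all its \emph{members} are meant almost surely. The function $f_x$ always refers to $\mu$.

Let $p=(t,s,z)$ range over a fixed bounded set with $0\le t\le1$ and $s\ge0$, and put $\sigma^2=\eta-t\|x\|^2-z$. We call $p$ \emph{admissible} if $\sigma^2$ exceeds a fixed positive constant for all members. The observation at $p$ consists of
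\[
A_t,\qquad y=A_tx+\sigma w_0,\qquad Y_s,
\]
where $A_t\in\R^{M\times N}$ has i.i.d.\ $\mathcal N(0,t)$ entries and $w_0\sim\mathcal N(0,I_M)$. At $(1,0,0)$ this is \eqref{eq:cs} multiplied by $\sqrt M$. At $t=0$, the vector $y$ depends on $\omega$ only through $\eta$.

The likelihood of $\omega$ is
\[
W=(2\pi\sigma^2)^{-M/2}\exp\Big(-\frac{\|y-A_tx\|^2}{2\sigma^2}+Y_s\cdot x-\frac{Ms}2\|x\|^2\Big).
\]
Let $Z$ be its average over the population, and let $\ell(p)=\frac1M\log Z+\frac12\log2\pi$. Write $\av\cdot$ and $\Cov$ for posterior means and covariances. Set
\[
u=\frac{y-A_tx}{\sqrt M\sigma^2},\qquad \xi_t=u\otimes x,\quad \xi_s=x,\quad \xi_z=u,\qquad m=\av x,\quad n=\av u .
\]
Under the joint law $u=w_0/(\sqrt M\sigma)$, so all moments of $\|u\|$ are bounded.

The observations in an admissible box with top corner $(t^+,s^+,z^+)$ can be coupled. Let $A_t$ and $D_z\in\R^M$ be independent Brownian motions, and let $y^+=A_{t^+}x+D_{z^+}+\sigma^+w_0$, where $\sigma^+$ is the value of $\sigma$ at that corner. Let $\mathcal G_p$ be generated by $y^+$ and the paths of $A,Y,D$ up to $t,s,z$. These $\sigma$-fields increase with $p$, and the likelihood given $\mathcal G_p$ is $W$ with $y=y^+-D_z$. Gaussian conditioning gives $u=\E[u^+\mid\omega,\mathcal G_p]$, where $u^+$ is the value of $u$ at the top corner. Hence each $\av{\xi_j}$ is a martingale in every coordinate, and $\|\Cov(u^+\mid\mathcal G_p)-\Cov(u)\|_{\op}\le C/M$.

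The gradients of $\log W$ in $A$, $Y/\sqrt M$ and $D$ are $\sqrt M\xi_t$, $\sqrt M\xi_s$ and $\sqrt M\xi_z$. It\^o's formula and Girsanov's theorem give the usual filtering equations. Along a coordinate $j\in\{t,s,z\}$, for any bounded function $h(\omega)$,
\begin{equation}\label{eq:filter}
d\av h=\sqrt M\,\Cov(h,\xi_j)\,d\tilde B,\qquad
d\ell=\tfrac12\|\av{\xi_j}\|^2\,dj+M^{-1/2}\av{\xi_j}\cdot d\tilde B,
\end{equation}
where $\tilde B$ is a standard Brownian motion. We record four consequences. The integrals are over any admissible coordinate segment.

First, let $F(p)=\E J(\av\phi)$ be the value at $p$, and let $H_j=\sqrt M\Cov(\phi,\xi_j)$. Write $\|\cdot\|_J$ for the seminorm that uses $\nabla^2J(\av\phi)$ in the feature index. Then
\begin{equation}\label{eq:budget}
2\,\partial_jF=\E\|H_j\|_J^2,\qquad \int\E\|H_j\|^2\,dj\le1 .
\end{equation}

Second, take $h=x$ in \eqref{eq:filter}, and use $dn=\sqrt M\big(\Cov(u)-\av{\sigma^{-2}}I/M\big)d\tilde B$ along $z$. This gives
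\begin{equation}\label{eq:cov}
\int\E\|\Cov(x)\|^2ds,\quad \int\E\|\Cov(x,u\otimes x)\|^2dt,\quad \int\E\|\Cov(u)\|^2dz\ \le\ \frac CM .
\end{equation}
We also have $\|\Cov(u,x)\|^2\le\min\{\|\Cov(u)\|_{\op},\ \av{\|u\|^2}\|\Cov(x)\|_{\op}\}$.

Third, let $p'$ be obtained by increasing coordinate $j$ by $\lambda$, and let $\Delta_j^\lambda=\frac2\lambda\E[\ell(p')-\ell(p)\mid\mathcal G_p]$. The difference $\Delta_j^\lambda-\|\av{\xi_j}\|^2$ is nonnegative. Its mean is at most the increase of $\E\|\av{\xi_j}\|^2$ from $p$ to $p'$. Therefore
\begin{equation}\label{eq:slope}
\int\E\big|\Delta_j^\lambda-\|\av{\xi_j}\|^2\big|\,dj\le C\lambda .
\end{equation}

Fourth, for any $p\le p'$ in the coordinatewise order,
\begin{equation}\label{eq:ell}
\E|\ell(p')-\ell(p)|\le C\|p'-p\|+\frac C{\sqrt M},\qquad \E\,\ell^2\le C,\qquad \E\operatorname{Var}(\ell\mid\omega)\le\frac CM .
\end{equation}
The first two bounds follow from \eqref{eq:filter}, starting from $t=s=0$ for the second. The last is the Gaussian Poincar\'e inequality, since the gradient of $\log Z$ in the underlying standard Gaussians has second moment at most $CM$.

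\medskip
\textbf{\textit{The likelihood of a typical observation:}}
We next compare $\ell(p)$ with $\Psi(f_x,\eta;p)$, where
\[
\Psi(f,\eta;p)=\max_{r>0}\big\{f(s+tr)-\tfrac12r(\eta-z)+\tfrac12\log r\big\}.
\]
The 2-Lipschitz functions on $[0,\infty)$ that vanish at zero form a compact set for the norm $\sum_{k\ge1}2^{-k}\sup_{[0,k]}|f|$. Let $\mathcal F$ be the compact set of pairs $(f,b)$ with $b\in[0,1]$, $f$ convex, $f(0)=0$ and $0\le f'\le b/2$. At admissible points, the maximizers for $f_x$ stay in a compact subset of $(0,\infty)$, so $\Psi$ is uniformly continuous in its arguments.

Suppose we condition a population on an event of probability $\alpha$. The new average likelihood satisfies $Z'\le Z/\alpha$, and the new expectation satisfies $\E'[Z/Z']\le1$. Hence
\begin{equation}\label{eq:split}
\E'|\log Z'-\log Z|\le1+\log(1/\alpha).
\end{equation}
Fix $\gamma>0$ and an admissible $p_0=(t_0,s_0,z_0)$. By \eqref{eq:ell} and \eqref{eq:split}, we may split the population into a number of parts that depends only on $\gamma$, discard parts of small total probability, and treat each remaining part separately.

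Split first so that $(f_x,\|x\|^2,\eta)$ varies by at most $\gamma$ in each part. Let $b$ be the supremum of $\|x\|^2$ in a part, and let $\eta_0$ be one of its values of $\eta$. Let $f(s)$ be the mean of the first expression in \eqref{eq:f}, computed with the part in place of $\mu$. By \eqref{eq:filter}, $(f,b)\in\mathcal F$. By the argument for \eqref{eq:split}, $f$ is within $\gamma+o(1)$ of every $f_x$ in the part.

Let $\mathcal R$ be the region where $t\le t_0$, $s\le C$, $z\ge z_0$, and $\eta_0-tb-z$ is at least half its value at $p_0$. Split again according to the values of $\E[\ell(p)\mid\omega]$, rounded to precision $\gamma$, on a $\gamma$-net of $\mathcal R$. By \eqref{eq:ell}, boundedly many parts carry almost all the probability. In each of them, $\psi(p)=\E\,\ell(p)$ satisfies
\[
\E|\ell(p)-\psi(p)|\le C\gamma+o(1)\qquad(p\in\mathcal R).
\]
Put $Q(p)=\E\|m\|^2=2\partial_s\psi$. Applying \eqref{eq:slope} with $\lambda=\sqrt\gamma$ gives $\int\E\big|\|m\|^2-Q\big|\,ds\le C\sqrt\gamma+o(1)$. Since $\av{\xi_t}=n\otimes m+\Cov(u,x)$, the bounds \eqref{eq:cov} and the Cauchy--Schwarz inequality yield
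\begin{equation}\label{eq:hj}
\int_{\mathcal R}|\partial_t\psi-Q\,\partial_z\psi|\le C\gamma^{1/4}+o(1).
\end{equation}
At $t=0$ we have $\psi=f(s)-\frac12\log(\eta_0-z)-\frac12+O(\gamma)+o(1)$.

Let $\rho$ be a smooth, positive, nondecreasing function on $[0,b]$, bounded by $C$. Run $t$ from $t_0$ down to $0$ with $ds/dt=-\rho(Q)$ and $dz/dt=-Q$. Start from a uniform point of $(s_0,z_0)+[0,\gamma^{1/12}]^2$. The path stays in $\mathcal R$ because $Q\le b$. By \eqref{eq:filter}, $Q$ is continuously differentiable and nondecreasing in $s$ and $z$. Liouville's formula therefore bounds the density of $(s,z)$ by $\gamma^{-1/6}$ at all times. With $e_0=\eta_0-z_0$, \eqref{eq:hj} shows that $\psi(p_0)$ is within $O(\gamma^{1/12})+o(1)$ of the average over starting points of
\begin{equation}\label{eq:sumrule}
f\Big(s_0+\int_0^{t_0}\!\rho(Q)\,dt\Big)-\frac12\log\Big(e_0-\int_0^{t_0}\!Q\,dt\Big)-\frac12-\frac12\int_0^{t_0}\!\rho(Q)Q\,dt .
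\end{equation}

Take first $\rho\equiv r$, a maximizer in $\Psi(f,\eta_0;p_0)$. The inequality $-\log a-1\ge\log r-ra$ shows that \eqref{eq:sumrule} is at least $\Psi(f,\eta_0;p_0)$. Take next $\rho(Q)=1/(e_0-t_0Q)$, so that $1+t_0\rho Q=\rho e_0$. By the convexity of $f$ and $-\log$, \eqref{eq:sumrule} is at most the time average of $f(s_0+t_0\rho)+\frac12\log\rho-\frac12\rho e_0$. This is at most $\Psi(f,\eta_0;p_0)$. Letting $M\to\infty$ and then $\gamma\to0$ proves the following.

\begin{lemma}\label{lm:free}
Uniformly over populations and admissible $p$, we have $\E|\ell(p)-\Psi(f_x,\eta;p)|\to0$. Moreover, the distance from $(f_x,\|x\|^2)$ to $\mathcal F$ tends to zero in probability, uniformly over populations.
\end{lemma}

\textbf{\textit{Straight paths for a pure population:}}
Fix a small $\kappa>0$. Put $\kappa'=\kappa/(4\theta_1+8)$ and $I_0=[1-2\kappa',1-\kappa']$. Call a population \emph{$\gamma$-pure} if the following hold.
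\begin{itemize}
\item[(P1)] $\eta=\bar\eta+M^{-1/4}\zeta$, where $\theta_0\le\bar\eta-\|x\|^2\le\theta_1$, and $\zeta$ is independent of $(x,\phi,\bar\eta)$ with density proportional to $\zeta^4(1-\zeta)^4$ on $[0,1]$.
\item[(P2)] There is a number $\eta_*$ with $|\bar\eta-\eta_*|\le\gamma$ for all members, and the functions $g_x$ of any two members differ by at most $\gamma$ on $I=[\eta_*+\kappa,\eta_*+4\kappa]$.
\item[(P3)] For all members, $(f_x,\|x\|^2)$ is within $\gamma$ of $\mathcal F$.
\end{itemize}
Members may still have different denoising curves. This matters because the measurements reveal $g_x$ on $I$ but need not reveal $f_x$.

Until Lemma~\ref{lm:transport}, consider a sequence of $\gamma$-pure populations with $\gamma\to0$ and $M\to\infty$. Pass to a subsequence along which $\eta_*$ converges and the sets of pairs $(f_x,\|x\|^2)$ converge in Hausdorff distance to a compact $\mathcal F_*\subset\mathcal F$. We measure $z$ relative to $\eta_*$, so that the regions below do not depend on $M$.

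All $(f,b)\in\mathcal F_*$ give the same convex function $g$ in \eqref{eq:g} on the limiting interval. Choose a compact set $I'$ of interior points at which $g$ is differentiable, with measure as close to $3\kappa$ as we wish. For $e\in I'$, every such $f$ has the unique maximizer $S_*(e)=-2g'(e)$, which is continuous on $I'$. By compactness, $S_x(e)\to S_*(e)$ uniformly over members and $e\in I'$.

At $S_*(e)$ the convex function $f$ is touched from above by a smooth function. It is therefore differentiable there, and
\[
q(e):=e-1/S_*(e)=2f'(S_*(e))\in[0,b].
\]
It follows that $q$ is nonincreasing and that $1/e\le S_*(e)\le1/\theta_0$.

For $a\in I_0$ and $e\in I'$, abbreviate $S_*=S_*(e)$, $q=q(e)$ and $r=S_*/a$. Define the path
\begin{equation}\label{eq:path}
p(t)=\big(t,\ \ S_*-tr,\ \ \eta_*-1/r-tq\big),\qquad 0\le t\le a .
\end{equation}
It joins $(0,S_*,\eta_*-a/S_*)$ to $(a,0,\eta_*-ae)$. Let $\mathcal K$ be the compact union of these paths. On $\mathcal K$ the limiting value of $\sigma^2$ is $1/r+t(q-b)\ge a(e-b)\ge\theta_0/2$. So $\mathcal K$ has a convex admissible neighbourhood $\mathcal D$ in $\{t\ge0,s\ge0\}$. We need two properties of the paths.

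First, $r$ is the unique maximizer in $\Psi(f,\eta_*;p(t))$ for every $(f,b)\in\mathcal F_*$. Indeed, by the convexity of $f$, the objective at $r'$ is at most
\[
\Big(1-\frac ta\Big)\Big[f(S_*)-\frac{r'}{2r}+\frac12\log r'\Big]+\frac ta\Big[f(ar')-\frac{ar'e}2+\frac12\log r'\Big].
\]
Equality holds at $r'=r$, and both brackets are uniquely maximized there.

Second, for fixed $t$ the map $(a,e)\mapsto(s,z)$ has a $C$-Lipschitz inverse. To see this, put $\nu=1/S_*$, so that $s=(1-t/a)/\nu$ and $\eta_*-z=(a-t)\nu+te$. Take two paths with $\Delta e=e_2-e_1\ge0$. Then $\Delta\nu\ge\Delta e$, and
\begin{equation}\label{eq:dz}
-\Delta z=\nu_1\Delta a+(a_2-t)\Delta\nu+t\Delta e .
\end{equation}
If $\Delta a\ge0$, this is at least $\nu_1\Delta a+a_2\Delta e$, as required. If $\Delta a<0$, then
\[
-\Delta s=\frac t{\nu_1}\Big(\frac1{a_2}-\frac1{a_1}\Big)+\Big(1-\frac t{a_2}\Big)\Big(\frac1{\nu_1}-\frac1{\nu_2}\Big)\ge\frac{t|\Delta a|+(a_2-t)\Delta\nu}C .
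\]
This controls $|\Delta a|$ when $t\ge1/4$, and $\Delta\nu$ and $\Delta e$ when $t<1/4$. In both cases \eqref{eq:dz} controls the remaining increment.

Thus $(r,q)$ is a continuous function on $\mathcal K$, and a change of variables gives
\begin{equation}\label{eq:area}
\int_{I'}\int_{I_0}|F(p(a))-F(p(0))|\,da\,de\le C\int_{\mathcal K}|\partial_tF-r\,\partial_sF-q\,\partial_zF| .
\end{equation}
We will show that the right side tends to zero.

\medskip
\textbf{\textit{Concentration of the posterior near the paths:}}
A feature may be learned within a very short parameter window, so concentration at most parameters is not enough. We need it along whole segments.

Fix a small $\tau>0$ and a point of $\mathcal K$, with its values $(r,q)$. The maximizer in $\Psi$ is unique there, each $f$ is differentiable at $S_*$, and $\mathcal F_*$ is compact. Hence the point has a box neighbourhood $\mathcal B_0\subset\mathcal D$ on which the difference quotients of $2\Psi(f,\eta_*;\cdot)$ in $t,s,z$ are within $\tau$ of $rq,q,r$ respectively, for all $(f,b)\in\mathcal F_*$. We may assume that $(r,q)$ varies by at most $\tau$ on $\mathcal B_0\cap\mathcal K$.

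Apply Lemma~\ref{lm:free} and \eqref{eq:slope}, letting $M\to\infty$ and then $\lambda\to0$. At a uniform point of any $j$-segment of $\mathcal B_0$, with probability tending to one, $\|\av{\xi_j}\|^2$ is within $2\tau$ of the corresponding number $rq$, $q$ or $r$. We deduce that
\begin{equation}\label{eq:corner}
\big|\|m\|^2-q\big|+\big|\|n\|^2-r\big|\le C\tau+o_P(1),\qquad \Gamma:=\|\Cov(x)\|_{\op}+\|\Cov(u)\|_{\op}=o_P(1)
\end{equation}
at a uniform point of any slice of $\mathcal B_0$ on which $t$ is fixed or $s$ is fixed.

For fixed $t$ this is immediate from \eqref{eq:cov}. For fixed $s$, the $z$-segments control $\|n\|^2$ and $\Cov(u)$. Then $\av{\xi_t}=n\otimes m+o_P(1)$, so the $t$-segments control $\|m\|^2$. Finally, contracting $\Cov(x,u\otimes x)$ with $n/\|n\|$ gives
\[
\|n\|\,\|\Cov(x)\|\le\|\Cov(x,u\otimes x)\|+\|\Cov(u)\|_{\op}^{1/2},
\]
and \eqref{eq:cov} controls $\Cov(x)$.

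Take a smaller box neighbourhood $\mathcal B$ of the point. We can choose deterministic points $p_1,p_2\in\mathcal B_0$, depending on $M$, at which \eqref{eq:corner} holds and such that $p_1\le p\le p_2$ for all $p\in\mathcal B$. We use slices with fixed $t$, except that $p_1$ is taken in the slice $s=0$ if the point lies in that slice. In this case its $t$-coordinate is $a>0$.

Use the coupling on $\mathcal B_0$. Let $X$ be $x$ or $u^+$, and let $X_p=\E[X\mid\mathcal G_p]$. Along any coordinate segment in $\mathcal B$, the martingale $(X_p-X_{p_1})\cdot X_{p_1}$ has second moment at most
\[
\E\big[\|X_{p_1}\|^2\,\|\Cov(X\mid\mathcal G_{p_1})\|_{\op}\big]\to0 .
\]
By Doob's inequality it is uniformly $o_P(1)$. The same bound at $p_2$, together with \eqref{eq:corner}, gives $\|X_{p_2}-X_{p_1}\|^2\le C\tau+o_P(1)$.

Now consider the submartingale $T_p=\big\|\E[(X-X_{p_1})^{\otimes2}\mid\mathcal G_p]\big\|_{\op}$. It dominates both $\|X_p-X_{p_1}\|^2$ and $\|\Cov(X\mid\mathcal G_p)\|_{\op}$. We have $T_{p_2}\le C\tau+o_P(1)$, and moments are bounded, so Doob's inequality applies to $(T_p-C\tau)_+$. Hence, with probability $1-o(1)$, uniformly over coordinate segments in $\mathcal B$, the bound
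\begin{equation}\label{eq:good}
\big|\|m\|^2-q\big|+\big|\|n\|^2-r\big|+\Gamma<C\tau
\end{equation}
holds at every point of the segment.

Let $\mathcal H=\|H_t\|^2+\|H_s\|^2+\|H_z\|^2$. Along a $j$-segment, $\int\|H_j\|^2dj$ is the quadratic variation of $\av\phi$. Since $\|\phi\|\le1$, its expected increase after the first failure of \eqref{eq:good} is at most the probability of a failure. Therefore
\begin{equation}\label{eq:bad}
\int_{\mathcal B}\E\big[\mathcal H\,;\ \eqref{eq:good}\text{ fails}\big]\to0 .
\end{equation}

Let $0\le\chi\le1$ be smooth and supported in the interior of $\mathcal B$ relative to $\{t\ge0,s\ge0\}$. We have $\Gamma\le1+\av{\|u\|^2}$ and $\mathcal H\le M(1+2\av{\|u\|^2})$. For large $C$, the moments of $(\av{\|u\|^2}-C)_+$ are exponentially small in $M$. So \eqref{eq:bad} also gives
\begin{equation}\label{eq:HG}
\int\chi\,\E[\mathcal H\Gamma]\le C\tau\int\chi\,\E\mathcal H+o(1).
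\end{equation}

\medskip
\textbf{\textit{Conservation of the value:}}
Put $\Xi=\sqrt M\,\av{(\phi-\av\phi)\otimes(u-n)\otimes(x-m)}$. With the feature index suppressed, we have the exact identity
\[
H_t=n\otimes H_s+H_z\otimes m+\Xi .
\]
In $\|H_t\|_J^2$, the cross term of the first two summands pairs the vectors $H_zn$ and $H_sm$ in $\R^K$. Thus, when \eqref{eq:good} holds,
\begin{equation}\label{eq:defect}
\big|\|H_t\|_J^2-r\|H_s\|_J^2-q\|H_z\|_J^2\big|\le C\tau\mathcal H+C\big(\|\Xi\|+\|H_zn\|\big)\sqrt{\mathcal H}.
\end{equation}
It remains to bound $\Xi$ and $H_zn$.

Along $s$ the variable $u$ is fixed, and \eqref{eq:filter} gives $dH_z=\sqrt M\,\Xi\,d\tilde B-M\,H_s\Cov(x,u)\,ds$. Since $\|\Cov(x,u)\|_{\op}\le\Gamma$, it follows that
\begin{equation}\label{eq:Xi}
\E\|\Xi\|^2\le\frac1M\,\partial_s\E\|H_z\|^2+\E[\mathcal H\Gamma].
\end{equation}
Multiply by $\chi$ and integrate by parts in $s$. The boundary term at $s=0$ is nonpositive. By \eqref{eq:budget}, the first term on the right contributes at most $C\|\partial_s\chi\|_\infty/M$.

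The bound on $H_zn$ uses the uncertainty in the noise level. Let $\varrho$ be $-M^{1/4}$ times the logarithmic derivative of the density of $\zeta$, so that $\E\varrho^4\le CM$. Write $\hat\phi=\av\phi$, and let $\nabla$ and $\triangle$ be the gradient and Laplacian in $y$. Then
\[
\nabla\hat\phi=-H_z,\qquad \nabla\log Z=-\sqrt M\,n,\qquad \nabla^2\log Z\preceq M\Cov(u).
\]
Put $k=\nabla\hat\phi\,\nabla\log Z=\sqrt M\,H_zn$. Since $\triangle W=2\partial_\eta W$, integration by parts in $\zeta$ gives $\triangle Z=2\av\varrho Z$ and $\triangle(\hat\phi Z)=2\av{\phi\varrho}Z$. Subtracting,
\[
\triangle\hat\phi+2k=2\Cov(\phi,\varrho).
\]
Expectation over $y$ is integration against $Z\,dy$. The function $Z$ has Gaussian tails and the other factors grow polynomially, so we may integrate by parts in $y$. This gives $\E\|k\|^2=-\E[k\cdot\triangle\hat\phi]-\E[\nabla k\cdot\nabla\hat\phi]$. Substituting for $\triangle\hat\phi$,
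\[
\E\|k\|^2=2\,\E[k\cdot\Cov(\phi,\varrho)]+\E[\nabla k\cdot\nabla\hat\phi].
\]
By the product rule,
\[
\nabla k\cdot\nabla\hat\phi\le\tfrac12\nabla\|H_z\|^2\cdot\nabla\log Z+M\Gamma\|H_z\|^2 .
\]
One more integration by parts shows that the first term on the right has mean $-\E[\|H_z\|^2\av\varrho]$. Hence
\[
\E\|k\|^2\le4\,\E\varrho^2+2\,\E\big[\|H_z\|^2|\av\varrho|\big]+2M\,\E[\mathcal H\Gamma].
\]
Now use $|\av\varrho|\le\tau M+\av\varrho^2/(\tau M)$ and $\E[\|H_z\|^2\av\varrho^2]\le CM^{3/2}$. We obtain
\begin{equation}\label{eq:Hn}
\E\|H_zn\|^2\le2\tau\,\E\mathcal H+2\,\E[\mathcal H\Gamma]+\frac C{\tau\sqrt M}.
\end{equation}

Combining \eqref{eq:budget} and \eqref{eq:bad}--\eqref{eq:Hn} with the Cauchy--Schwarz inequality gives
\[
\int_{\mathcal K}\chi\,|\partial_tF-r\,\partial_sF-q\,\partial_zF|\le C\sqrt\tau\int\chi\,\E\mathcal H+o(1),
\]
where $C$ does not depend on the box. Cover $\mathcal K$ by finitely many boxes $\mathcal B$ and sum over a partition of unity. By \eqref{eq:budget}, $\int_{\mathcal D}\E\mathcal H\le C$. So the right side of \eqref{eq:area} is at most $C\sqrt\tau+o(1)$ for every $\tau$, and it tends to zero. Every sequence of pure populations has a subsequence to which this argument applies, which proves the next lemma by contradiction.

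\begin{lemma}\label{lm:transport}
For each small $\kappa>0$ and each $\tau>0$ there are $\gamma>0$ and $M_1$ with the following property. For every $\gamma$-pure population with $M\ge M_1$, there are a set $I'\subset I$ with $|I\setminus I'|\le\tau\kappa$ and a function $S_*$ on $I'$ such that:
\begin{enumerate}
\item[(a)] $1/e\le S_*(e)\le1/\theta_0$, and $1/S_*(e)-e$ is nondecreasing;
\item[(b)] $|S_x(e)-S_*(e)|\le\tau$ for all members and all $e\in I'$;
\item[(c)] the average of $\big|F(a,0,\eta_*-ae)-F\big(0,S_*(e),\eta_*-a/S_*(e)\big)\big|$ over $(a,e)\in I_0\times I'$ is at most $\tau$.
\end{enumerate}
\end{lemma}

\textbf{\textit{From pure populations to an arbitrary model:}}
We divide the model into pure populations using only information that both observations already contain. Fix $\kappa$ and $\tau$, and take $\gamma\le\tau\kappa$ from Lemma~\ref{lm:transport}. Below, $\approx$ and $\lesssim$ allow an error $o_\kappa(1)+C\tau+o(1)$.

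Put $\bar\eta=\theta+\|x\|^2$. By (V3), we may replace the total energy by $\eta=\bar\eta+M^{-1/4}\zeta$ in both observations. Let $(\beta_i)$ be a grid of mesh $\gamma/C$ in $[\kappa/2,5\kappa]$. Round the vector
\begin{equation}\label{eq:cell}
\big(\bar\eta,\ g_x(\bar\eta+\beta_1),\ g_x(\bar\eta+\beta_2),\dots\big)
\end{equation}
to a lattice of mesh $\gamma/C$ with an independent, public, uniform shift. Call the result the \emph{cell}, and call its first coordinate $\eta_*$. The number of cells is bounded independently of $M$. Remove the signals that violate (P3), and then the cells of probability less than $1/M$. By Lemma~\ref{lm:free} this costs $o(1)$ in total variation. Each remaining cell is a $\gamma$-pure population.

The compressed observation determines \eqref{eq:cell} up to $o_P(1)$. Indeed $\|y\|^2/M=\bar\eta+o_P(1)$. By adding noise we can compute $\ell(1,0,-\beta_i)$, which equals $g_x(\bar\eta+\beta_i)+o_P(1)$ by Lemma~\ref{lm:free}. Because of the random shift, the cell is recovered with probability $1-o(1)$. Revealing it therefore changes the value by $o(1)$.

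Draw $a$ uniformly from $I_0$ and $e$ uniformly from $[\eta_*+2\kappa,\eta_*+3\kappa]$. Let $O'$ consist of the cell, $a$, $e$ and the observation at $(a,0,\eta_*-ae)$. Since $a<1$ and $\eta_*-ae<0$, monotonicity in $t$ and $z$ gives $V(O')\lesssim V(\Phi,y)$.

Conversely, dividing that observation by $\sqrt a$ gives a compressed observation with total energy $e+(\eta-\eta_*)/a$. This energy differs by $O(\gamma)+o(1)$ from $\bar\eta+(e-\eta_*)$, and $e-\eta_*$ is independent and uniform on an interval of length $\kappa$. So its joint law with $(x,\phi)$ is within $C\gamma/\kappa+o_\kappa(1)+o(1)$ of the original one. Hence $V(\Phi,y)\lesssim V(O')$. The same comparison applies to the energies $e$ and $e+\kappa$.

Let $O''$ consist of the cell, $a$, $e$ and the observation at $(0,S_*(e),\eta_*-a/S_*(e))$. It may be defined arbitrarily if $e\notin I'$, which has probability at most $\tau$. Lemma~\ref{lm:transport}(c) gives
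\begin{equation}\label{eq:mid}
V(\Phi,y)\approx V(O')\approx V(O'').
\end{equation}
We compare $O''$ with $O_\delta$ in both directions. By Lemma~\ref{lm:transport}(a),
\begin{equation}\label{eq:expand}
S_*(e_1)-S_*(e_2)\ge(e_2-e_1)/C\qquad\text{for }e_1<e_2\text{ in }I'.
\end{equation}

For the upper bound, suppose we are given $\eta$, any precision $s'=s'(x,\eta)\ge S_x(\eta)$, and $Y_{s'}$. A Brownian bridge produces $Y_s$ for all $s\le s'$. Given $x$, the logarithm in \eqref{eq:f} divided by $M$ has variance at most $s/M$. So we can estimate $f_x$ on $[0,S_x(\eta)]$ up to $o_P(1)$. That interval contains the maximizers that define \eqref{eq:cell}, so we recover the cell with probability $1-o(1)$.

Choose $e_1\in I'$ with $e_1\le\eta_*+3\kappa/2$. If $\tau\le\kappa/C$, then \eqref{eq:expand} gives $S_*(e)\le S_*(e_1)-\tau\le S_x(e_1)\le s'$. We can therefore produce $Y_{S_*(e)}$. The vector $y$ at $t=0$ is produced from $\eta$. Thus
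\begin{equation}\label{eq:upper}
V(O'')\lesssim V(\eta,s',Y_{s'}),
\end{equation}
and in particular $V(O'')\lesssim V(O_\delta)$.

For the lower bound, we use $O''$ to simulate $O_\delta$ at total energy $e+\kappa$. By \eqref{eq:expand}, the probability that $e+\kappa\notin I'$, or that $S_*(e+\kappa)$ is within $\tau$ of $\delta\mathbb Z$, is at most $C\tau/(\delta\kappa)$. Otherwise Lemma~\ref{lm:transport}(b) shows that $S_x(e+\kappa)$ and $S_*(e+\kappa)$ round to the same value, so this value is known. If $\delta\le\delta_0:=\kappa/C$, it is at most $S_*(e)$, and we can produce the required white noise observation. The energy $e+\kappa$ has nearly the original joint law with $(x,\phi)$. Therefore
\[
V(O_\delta)\lesssim V(O'')+C\tau/(\delta\kappa).
\]

Choose $\kappa$ small, then any $\delta\le\delta_0$, then $\tau$ small, and finally $M$ large. Together with \eqref{eq:mid}, the two bounds prove Theorem~\ref{thm}.

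\subsection{Proof of the corollary}
For (a), the total energy $\eta$ is independent of $(x,\phi)$. The upper bound follows from \eqref{eq:mid} and \eqref{eq:upper} with $s'=1/(\eta-1)$. For the lower bound, $S_*(e)\ge1/e$, so $O''$ can be processed into $(e,Y_{1/e})$. The law of $(x,\phi,e)$ is close to that of $(x,\phi,1+\theta)$, and the bound follows from \eqref{eq:mid}.

For (b), let $b=\E\|x\|^2$, and pass to a subsequence along which $b$ and the convex function $\E f_x$ converge. For almost every $\theta$ the limiting problem \eqref{eq:g} has a unique maximizer. As in \eqref{eq:expand}, it is strictly decreasing in $\theta$, so it avoids $\delta\mathbb Z$ almost surely. Both $S_x(\eta)$ and $S(\eta-b)$ converge to it in probability, so they round to the same value with probability tending to one.

Since $\|x\|^2-b\to0$ in probability, (V3) shows that the laws of $(x,\phi,\eta-b)$ and $(x,\phi,\theta)$ differ by $o(1)$. Hence $V(O_\delta)=\E\,V_0(\delta\lceil S(\theta)/\delta\rceil)+o(1)$. Finally, the convexity of $\E f_x$ makes $1/S(\theta)-\theta$ nondecreasing, so the rounded value lies between $S(\theta)$ and $S(\theta-C\delta)$. The monotonicity of $V_0$ and (V3) let us send $\delta$ to zero.

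\section{CONCLUSION}
This paper determined the asymptotically best performance for inferring a latent code, or any bounded feature, from Gaussian measurements of a bounded generative model in Gaussian noise of unknown level. The performance is that of a white noise observation whose precision is computed from the denoising curve of the signal. A codeword is therefore cheap to measure when it survives white noise, whatever the size or dimension of the nuisance. Explicit convergence rates, exact formulas for a known or zero noise level, and efficient decoders are not provided here.

\end{document}
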